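# A Short Proof of the Expected ℓ₁ Distance Theorem for Sparse {0,±1} Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent manuscript studies scaled {0,±1} random matrices with $k$ nonzero entries per row. They act on a difference vector whose entries are i.i.d., symmetric on $\{0,\pm\mu\}$, and zero with probability $p$. Its main theorem gives the mean and variance of the absolute value of a projected coordinate, finds the limit of the normalized mean, and shows that the mean is largest at $k=1$ when $p\le0.188$. We give a shorter, self-contained proof of the whole theorem. One application of Jensen's inequality replaces the case analysis, treats all $k\ge2$ together, and covers the wider range $p<1/5$. A separate argument shows that, for $p<1$, the choice $k=1$ is optimal in every dimension exactly when $p\le1-2/\pi$. We also rederive the companion theorem for Gaussian mixture data, with two misprints corrected.

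## 1 Introduction

Multiplying data by a random matrix is a standard way to lower their dimension while nearly keeping their Euclidean distances (Johnson & Lindenstrauss, 1984). Matrices with entries in $\{0,\pm1\}$ can do this cheaply (Achlioptas, 2003; Li et al., 2006), which raises the question of how many nonzero entries to use. One criterion, motivated by classification, is to make the expected $\ell_1$ distance between projected points as large as possible.

Lu et al. (2013, Lemma 3) showed that one nonzero entry per row is best when the data difference consists of independent fair signs. The manuscript [S], which is the closest work to ours, lets each entry of the difference vanish with probability $p$. Its Theorem 1 reaches the same conclusion for $p\le0.188$, and its numerical study suggests the range $p\le1/3$. Some restriction is necessary: for $1/2\le p<1$, Theorem 4 of Havrilla & Tkocz (2020) implies that $k=1$ *minimizes* the expected distance.

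The difficult part of the theorem in [S] is the optimality of $k=1$, and the proof there is the only one we know for $p>0$. It estimates a binomial sum term by term using a sharp bound on central binomial coefficients. This requires a parity split for the terms, separate treatment of the boundary terms, and a second parity split for $k$ with two auxiliary sequences. The cases $k=2,3,4$ are computed individually, and the constant $0.188$ comes from a quintic inequality.

These steps can be avoided by squaring before averaging. For a sum of $j$ fair signs, the squared mean absolute value is at most $3j/4$ unless $j=1$. This bound is linear in $j$, so it can be averaged exactly over the number of nonzero summands. The paper contains the following results.

- We prove all of Theorem 1 of [S], with $p\le0.188$ relaxed to $p<1/5$. The proof has no cases in $k$ and no numerical verification. Its only outside tools are Jensen's inequality and, for the limit, the central limit theorem with uniform integrability.
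- As a supplement, we show that for $p<1$ the exact range in which $k=1$ is optimal in every dimension is $p\le1-2/\pi$. The short proof does not depend on this result.
- We derive Theorem 2 of [S], on Gaussian mixtures, in corrected form.

Several ingredients are not ours. Conditioning on the number of zeros, using the central limit theorem, and averaging the folded normal mean all follow [S]. The formula for the mean absolute value of a sum of signs is de Moivre's (see Diaconis & Zabell, 1991). The decrease of its normalized value along odd indices is well known, and appears in both Lu et al. (2013) and [S]. Our simplification is to combine that fact with Jensen's inequality, which makes the other estimates unnecessary.

## 2 Problem Formulation

We keep the model of [S]. All proofs are in Appendix A.

### 2.1 The sparse matrix model

**Definition 1.** Let $1\le k\le n$. In a *$k$-sparse random matrix* $\mathbf R\in\mathbb R^{m\times n}$, each row is supported on a uniformly random set of $k$ positions. Its entries there are independent fair signs multiplied by $\sqrt{n/(mk)}$.

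### 2.2 The data models

Let $\mathbf x\in\mathbb R^n$ be the difference of two data points. As in the theorems of [S], the hypotheses are placed directly on $\mathbf x$: it is independent of $\mathbf R$ and has i.i.d. entries. Fix $\mu>0$ and $p,q\ge0$ with $p+2q=1$, and write
$$\theta=2q=1-p.$$
Let $z_1,z_2,\dots$ be independent, taking the values $-1,0,1$ with probabilities $q,p,q$.

**Two-point data.** We write $x_i\sim\mathcal T(\mu,p,q)$ when $x_i$ has the law of $\mu z_i$.

**Gaussian mixture data.** For $\sigma>0$, we write $x_i\sim\mathcal M(\mu,\sigma^2,p,q)$ when $x_i$ has the law of $\mu z_i+\sigma g_i$, with $g_i$ an independent standard normal variable.

### 2.3 The expected ℓ₁ distance

If $\mathbf r$ is a row of $\mathbf R$, then $\mathbb E\|\mathbf R\mathbf x\|_1=m\,\mathbb E|\mathbf r^\top\mathbf x|$, so it suffices to study one row. The entries of $\mathbf x$ are i.i.d. and symmetric, so conditioning on $\mathbf r$ gives
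$$\mathbf r^\top\mathbf x\ \overset{d}{=}\ \sqrt{\frac n{mk}}\,(x_1+\dots+x_k).\tag{1}$$
In particular, $\sqrt{m/n}\,\mathbb E|\mathbf r^\top\mathbf x|$ does not depend on $m$ or on $n\ge k$. Limits in $k$ are understood in this sense.

## 3 The ℓ₁ Distance for Two-Point Data

### 3.1 Theoretical analysis

The following is Theorem 1 of [S], with a wider range in (P1).

**Theorem 1.** *Let $\mathbf r$ be a row of a $k$-sparse random matrix, and let $\mathbf x$ have i.i.d. entries $x_i\sim\mathcal T(\mu,p,q)$. Put*
$$T_1=\sum_{i=0}^k\binom ki p^iq^{k-i}\left\lceil\frac{k-i}2\right\rceil\binom{k-i}{\lceil (k-i)/2\rceil}.$$
*Then*
$$\mathbb E|\mathbf r^\top\mathbf x|=2\mu\sqrt{\frac n{mk}}\,T_1,\tag{2}$$
$$\operatorname{Var}|\mathbf r^\top\mathbf x|=\frac{2q\mu^2n}m-\frac{4\mu^2n}{mk}\,T_1^2.\tag{3}$$
*Moreover:*

**(P1)** *If $p<1/5$, and in particular if $p\le0.188$, then $k=1$ is the unique maximizer of $\mathbb E|\mathbf r^\top\mathbf x|$.*

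**(P2)** $\displaystyle\lim_{k\to\infty}\frac{\sqrt m}{\mu\sqrt n}\,\mathbb E|\mathbf r^\top\mathbf x|=2\sqrt{q/\pi}$.

To see where the saving comes from, suppose that a row meets $j$ nonzero entries of $\mathbf x$. Its normalized conditional mean is then of order $\sqrt{j/k}$. The proof in [S] bounds this by a constant and loses the factor $\sqrt{j/k}$. It works with the limiting constant $\sqrt{2/\pi}$, whose exceptions produce the case analysis. After squaring, the factor $j/k$ averages exactly to $\theta$. The cruder constant $\sqrt{3/4}$ then suffices, and its only exception is $j=1$.

### 3.2 Threshold analysis

A further argument gives the best possible range in (P1).

**Proposition 1.** *In the setting of Theorem 1, if $p\le1-2/\pi$, then $k=1$ is the unique maximizer of $\mathbb E|\mathbf r^\top\mathbf x|$ for all $m$ and $n$. If $1-2/\pi<p<1$, then $k=1$ is not a maximizer once $n$ is sufficiently large in terms of $p$.*

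Since $1-2/\pi\approx0.363$, this proves the numerical observation (P3) of [S], which concerns $p\le1/3$.

## 4 The ℓ₁ Distance for Gaussian Mixture Data

Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Let $\mathbf r$ be a row of a $k$-sparse random matrix, and let $\mathbf x$ have i.i.d. entries $x_i\sim\mathcal M(\mu,\sigma^2,p,q)$. For $0\le i\le k$ and $0\le j\le k-i$, put*
$$w_{ij}=\binom ki\binom{k-i}jp^iq^{k-i},\qquad d_{ij}=|k-i-2j|,$$
*and let*
$$T_2=\sum_{i,j}w_{ij}\,e^{-d_{ij}^2\mu^2/(2k\sigma^2)},\qquad T_3=\sum_{i,j}w_{ij}\,d_{ij}\,\Phi\!\left(-\frac{d_{ij}\mu}{\sqrt k\,\sigma}\right).$$
*Then*
$$\mathbb E|\mathbf r^\top\mathbf x|=2\mu\sqrt{\frac n{mk}}\,T_1+\sigma\sqrt{\frac{2n}{\pi m}}\,T_2-2\mu\sqrt{\frac n{mk}}\,T_3,\tag{4}$$
$$\operatorname{Var}|\mathbf r^\top\mathbf x|=\frac nm(\sigma^2+2q\mu^2)-\big(\mathbb E|\mathbf r^\top\mathbf x|\big)^2,\tag{5}$$
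$$\mathbb E|\mathbf r^\top\mathbf x|\le\mu\sqrt{\frac nm}+\sigma\sqrt{\frac{2n}{\pi m}},\tag{6}$$
$$\lim_{k\to\infty}\sqrt{\frac mn}\,\mathbb E|\mathbf r^\top\mathbf x|=\sqrt{\frac2\pi(\sigma^2+2q\mu^2)}.\tag{7}$$

The statement in [S] omits the factor $d_{ij}$ before $\Phi$ in $T_3$, and has an extra factor $1/\mu$ on the left of (7). Both corrections are needed. At $p=1$ the law of $\mathbf x$ does not depend on $\mu$, whereas each printed formula would make the mean depend on it.

## 5 Conclusion

In the two-point model with $p<1/5$, the optimality of one nonzero entry per row follows from de Moivre's formula and Jensen's inequality. A separate recurrence extends the conclusion to the sharp range $p\le1-2/\pi$. These results concern expected distances under the stated models. For experiments on classification accuracy, see [S].

## References

[S] Manuscript on the optimal sparsity of sparse {0,±1} matrices for random projection-based classification. The copy consulted shows no title or author names.

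D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *Journal of Computer and System Sciences*, 66(4):671–687, 2003.

P. Diaconis and S. Zabell. Closed form summation for classical distributions: variations on a theme of de Moivre. *Statistical Science*, 6(3):284–302, 1991.

A. Havrilla and T. Tkocz. Sharp Khinchin-type inequalities for symmetric discrete uniform random variables. arXiv:1912.13345, 2020.

W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206, 1984.

P. Li, T. J. Hastie, and K. W. Church. Very sparse random projections. In *Proceedings of KDD*, pp. 287–296, 2006.

W. Lu, W. Li, K. Kpalma, and J. Ronsin. Sparse matrix-based random projection for classification. arXiv:1312.3522, 2013.

## A Appendix

### A.1 Proof of Theorem 1

Put $S_k=z_1+\dots+z_k$ and $a_k=\mathbb E|S_k|$. Then $a_1=\theta$ and $\mathbb ES_k^2=k\theta$. By (1),
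$$\mathbb E|\mathbf r^\top\mathbf x|=\mu\sqrt{\frac nm}\cdot\frac{a_k}{\sqrt k}.$$

**Proofs of (2) and (3).** Let $b_j$ be the mean absolute value of a sum of $j$ independent fair signs. Symmetry and the telescoping identity $(2l-j)\binom jl=l\binom jl-(l+1)\binom j{l+1}$ give
$$b_j=2^{1-j}\sum_{l=\lceil j/2\rceil}^j(2l-j)\binom jl=2^{1-j}\left\lceil\frac j2\right\rceil\binom j{\lceil j/2\rceil}.\tag{8}$$
Let $N\sim\mathrm{Bin}(k,\theta)$ count the nonzero terms of $S_k$. Given their positions, these terms are independent fair signs. Hence
$$a_k=\mathbb E\,b_N=\sum_{i=0}^k\binom kip^i(2q)^{k-i}\,b_{k-i}=2T_1.$$
This proves (2), and (3) follows from $\mathbb E(\mathbf r^\top\mathbf x)^2=2q\mu^2n/m$.

**Proof of P1.** For odd $j$, formula (8) gives
$$b_{j+1}=b_j,\qquad b_{j+2}=\frac{j+2}{j+1}\,b_j.\tag{9}$$
Since $j(j+2)<(j+1)^2$, the ratio $b_j^2/j$ decreases on passing from an odd $j$ to either $j+1$ or $j+2$. As $(b_0,b_1,b_2,b_3)=(0,1,1,\frac32)$, it follows that
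$$b_j^2\le\tfrac34\,j\quad\text{for all }j\ne1,\qquad b_1^2=\tfrac34+\tfrac14.$$
For $k\ge2$ and $p<1/5$, we have $3+p^{k-1}\le3+p<4\theta$. Jensen's inequality now gives
$$a_k^2\ \le\ \mathbb E\,b_N^2\ \le\ \tfrac34\,\mathbb EN+\tfrac14\,\mathbb P(N=1)\ =\ k\theta\,\frac{3+p^{k-1}}4\ <\ k\theta^2.$$
Thus $a_k/\sqrt k<a_1$.

**Proof of P2.** By the central limit theorem, $S_k/\sqrt k$ converges in law to $\mathcal N(0,\theta)$. Its second moment is always $\theta$, so the sequence is uniformly integrable and the first absolute moments converge. Hence $a_k/\sqrt k\to\sqrt{2\theta/\pi}=2\sqrt{q/\pi}$. ∎

### A.2 Proof of Proposition 1

If $0<\theta<2/\pi$, then $a_k/\sqrt k\to\sqrt{2\theta/\pi}>\theta=a_1$, which proves the second assertion. We prove the first in three steps.

**Reduction to $\theta=2/\pi$.** From $a_k=\mathbb E\,b_N$ and $j\binom kj=k\binom{k-1}{j-1}$, we obtain
$$\frac{a_k}{a_1}=k\,\mathbb E\,\frac{b_{M+1}}{M+1},\qquad M\sim\mathrm{Bin}(k-1,\theta).$$
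By (9), $b_j/j$ is nonincreasing for $j\ge1$. Since $M$ is stochastically increasing in $\theta$, the ratio $a_k/a_1$ is nonincreasing in $\theta$. We may therefore assume $\theta=2/\pi$. Then $a_k/\sqrt k\to a_1$, so it suffices to show that $a_k/\sqrt k$ is strictly increasing for $k\ge2$.

**A recurrence.** Put $u_k=\mathbb P(S_k=0)$ and $v_k=\mathbb P(S_k=1)$, with $S_0=0$ and $a_0=0$. For an integer $s$, the quantity $\mathbb E|s+z_1|-|s|$ equals $\theta$ if $s=0$ and vanishes otherwise. This gives the familiar discrete Tanaka identity
$$a_{k+1}-a_k=\theta u_k.\tag{10}$$
For $k\ge1$, exchangeability and symmetry give, with $\operatorname{sgn}0=0$,
$$a_k=k\,\mathbb E[z_k\operatorname{sgn}S_k]=kq\,\mathbb E\big[\operatorname{sgn}(S_{k-1}+1)-\operatorname{sgn}(S_{k-1}-1)\big]=k\theta(u_{k-1}+v_{k-1}).$$
Also $u_k=pu_{k-1}+\theta v_{k-1}$. Hence $a_k=k(u_k+\rho u_{k-1})$, where $\rho=2\theta-1=4/\pi-1$ lies in $(0,\frac3{10})$. By (10),
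$$\frac{\theta a_k}k=(a_{k+1}-a_k)+\rho(a_k-a_{k-1}).$$
Write $\delta_k=1-a_{k-1}/a_k$. Since $\theta=(1+\rho)/2$, the last equation becomes
$$\frac{a_{k+1}}{a_k}=1+\frac1{2k}-\rho\left(\delta_k-\frac1{2k}\right).\tag{11}$$

**Monotonicity.** We claim that $\frac1{2k}\le\delta_k\le\frac1{2k-1}$ for all $k\ge1$. This holds for $\delta_1=1$. If it holds for $k$, then (11) and $\rho<\frac13\le\frac{2k-1}{2k+1}$ give
$$1+\frac1{2k}\ \ge\ \frac{a_{k+1}}{a_k}\ \ge\ 1+\frac1{2k}-\frac\rho{2k(2k-1)}\ \ge\ 1+\frac1{2k+1}.\tag{12}$$
The outer bounds say that $\frac1{2k+2}\le\delta_{k+1}\le\frac1{2k+1}$, which completes the induction.

Now square the middle inequality of (12) and use $(A-B)^2\ge A^2-2AB$. For $k\ge2$,
$$\left(\frac{a_{k+1}}{a_k}\right)^2\ \ge\ 1+\frac1k+\frac1{4k^2}\left(1-2\rho\,\frac{2k+1}{2k-1}\right)\ >\ 1+\frac1k,$$
because $\rho<\frac3{10}$ and $\frac{2k+1}{2k-1}\le\frac53$. Thus $a_{k+1}/\sqrt{k+1}>a_k/\sqrt k$. ∎

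### A.3 Proof of Theorem 2

By (1), the variable $\sqrt{m/n}\;\mathbf r^\top\mathbf x$ has the law of
$$Y_k=\mu S_k/\sqrt k+\sigma G,$$
where $G$ is standard normal and independent of $S_k$. For real $t$, symmetry of $G$ and direct integration give
$$\mathbb E|t+\sigma G|=|t|+2\,\mathbb E(\sigma G-|t|)_+=|t|+\sigma\sqrt{\frac2\pi}\,e^{-t^2/(2\sigma^2)}-2|t|\,\Phi\!\left(-\frac{|t|}\sigma\right).$$
With probability $w_{ij}$, exactly $i$ terms of $S_k$ equal $0$ and exactly $j$ equal $-1$, in which case $|S_k|=d_{ij}$. Setting $t=\mu S_k/\sqrt k$, averaging, and using $a_k=2T_1$ proves (4).

Equation (5) follows from $\mathbb EY_k^2=\sigma^2+2q\mu^2$. The triangle inequality and $a_k\le(\mathbb ES_k^2)^{1/2}\le\sqrt k$ give (6). Finally, $Y_k$ converges in law to $\mathcal N(0,\sigma^2+2q\mu^2)$ and has constant second moment, so uniform integrability gives (7). ∎
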